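\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A rank bound for fast polynomial transforms\\ based on a positive power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast Legendre-to-Chebyshev transform of Townsend, Webb, and Olver rests on their theorem that a Hankel matrix of gamma function ratios, of order $N+1$, is entrywise within $\epsilon$ of a matrix of rank $\mathcal{O}(\log N\log(1/\epsilon))$. We prove this theorem in a few lines, including its explicit constants, by truncating a power series whose coefficients are nonnegative and have a known sum. No complex analysis, derivative estimate, or remainder formula is needed. The proof applies to the moments of any finite nonnegative measure on $(0,1]$. A separate short argument shows that, in exact arithmetic, pivoted Cholesky attains the same order of rank on these moment matrices.
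\end{abstract}

\section{Introduction}
Computations with a polynomial of degree $N$ often move between its Chebyshev and Legendre expansions,
\[
\sum_{k=0}^N c_k^{cheb}T_k(x)=\sum_{k=0}^N c_k^{leg}P_k(x).
\]
The coefficients are related by $\underline{c}^{cheb}=M\underline{c}^{leg}$, where $M$ is an explicitly known upper-triangular matrix~\cite{AR}. Townsend, Webb, and Olver~\cite{TWO} apply $M$ quickly by writing
\begin{equation}\label{eq:M}
M=D(T\circ H),\qquad H_{jk}=\Lambda\!\left(\tfrac{j+k}{2}\right),\quad 0\le j,k\le N,\qquad \Lambda(z)=\frac{\Gamma(z+1/2)}{\Gamma(z+1)}.
\end{equation}
Here `$\circ$' is the entrywise product and $D=\frac{2}{\pi}\mathrm{diag}(\frac12,1,\ldots,1)$. The Toeplitz matrix $T$ has entries $\Lambda(\frac{k-j}{2})$ when $k-j$ is even and nonnegative, and zeros elsewhere. Since
\begin{equation}\label{eq:rankone}
T\circ(\underline{u}\,\underline{v}^T)=\mathrm{diag}(\underline{u})\,T\,\mathrm{diag}(\underline{v}),
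\end{equation}
each rank one term in an approximation of $H$ costs one Toeplitz matrix-vector product. This takes $\mathcal{O}(N\log N)$ operations with the fast Fourier transform (FFT).

The main theorem of their paper~\cite[Thm.~3.5]{TWO} says that few terms are needed. For $N>1$, $\frac12<\beta<1$, and $0<\epsilon<e$, the function $\Lambda(\frac{x+y}{2})$ is uniformly within $\epsilon$, on $[0,N]\times[1,N]$, of a function of rank at most\footnote{A function has rank at most $K$ if it is a sum of $K$ products $u(x)v(y)$. The conditions $N>1$ and $\epsilon<e$ just make both factors in~\eqref{eq:K} positive.}
\begin{equation}\label{eq:K}
K=\left\lceil\log_{1/\beta}N\right\rceil\left\lceil\frac{\log(e/\epsilon)}{\log(\beta/(1-\beta))}\right\rceil .
\end{equation}

We know of four routes to a bound of this order.
(1) The original proof subdivides $[1,N]$ geometrically and estimates a Taylor remainder on each piece. It bounds the derivatives by Cauchy's formula and an inequality for $\Lambda$ in the complex plane quoted from~\cite{AR}.
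(2) Rational approximation reduces the question to bounds on Zolotarev numbers. Beckermann and Townsend~\cite{BT} treat all real positive semidefinite Hankel matrices in this way, in the $2$-norm, and Webb~\cite{Webb} treats analytic kernels, including $\Lambda(x+y)$.
(3) Kapralov, Musco, and Sheth~\cite{KMS} sort the nodes of a Vandermonde factorization into buckets and sparsify each bucket, obtaining an approximant that is itself Hankel.
(4) Gimbutas, Marshall, and Rokhlin~\cite[Lemmas~4.3 and~4.4]{GMR} interpolate $y\mapsto e^{-y\tau}$ at Chebyshev points on dyadic intervals, uniformly in $\tau\ge0$ (see also~\cite{Rokhlin}), and their bound can be integrated in $\tau$.
The last route is the shortest we know. It needs the error formula for Chebyshev interpolation, the maximum of a derivative over $\tau$, and a Stirling-type inequality.

In this paper we use positivity in place of these estimates. For any $b>0$, the expansion of $\Lambda(\frac{x+y}{2})$ in powers of $1-y/b$ has nonnegative coefficients. Setting $y=0$ shows that they add up to $\Lambda(\frac x2)\le\sqrt\pi$. For $0\le y\le b$, the error after $m$ terms is therefore at most $\sqrt\pi\,(1-y/b)^m$, and no individual coefficient has to be estimated. The only ingredients are Euler's beta integral and the exponential series.

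The device is classical in the theory of completely monotone functions. It underlies Bernstein's theorem that they are analytic~\cite{Bernstein}, and the same series appears in Feller's proof that they are Laplace transforms~\cite[Sec.~XIII.4]{Feller}. We also keep the geometric subdivision of~\cite{TWO}, which is credited there to Grasedyck~\cite{Grasedyck}. Our contribution is the observation that this series supplies the entire error analysis. The resulting rank never exceeds~\eqref{eq:K}, although routes (2) and (4) give smaller constants than ours.

Section~\ref{sec:rank} contains the complete proof, and does not depend on the later sections. In Section~\ref{sec:chol} we bound the number of steps of the pivoted Cholesky algorithm used in~\cite{TWO}, for which that paper relies on numerical evidence. In Section~\ref{sec:other} we treat the other basis conversions, and use the same series to recover the Beckermann--Townsend rank bound with larger constants.

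\section{The numerical rank of the Hankel part}\label{sec:rank}
We say that $f$ is a \emph{moment function} if
\begin{equation}\label{eq:moment}
f(s)=\int_{(0,1]}t^s\,\mathrm{d}\mu(t),\qquad s\ge0,
\end{equation}
for a finite nonnegative measure $\mu$ on $(0,1]$. Such a function satisfies $0\le f(s)\le f(0)$. Euler's beta integral~\cite[(5.12.1)]{NIST}, with $u=t^2$, gives
\begin{equation}\label{eq:beta}
\Lambda\!\left(\tfrac s2\right)=\frac1{\sqrt\pi}\int_0^1u^{(s-1)/2}(1-u)^{-1/2}\,\mathrm{d}u=\frac{2}{\sqrt\pi}\int_0^1\frac{t^s\,\mathrm{d}t}{\sqrt{1-t^2}},
\end{equation}
so $f(s)=\Lambda(s/2)$ is a moment function with $f(0)=\sqrt\pi$. We first expand a moment function in a positive series.

\begin{lemma}\label{lem:series}
Let $f$ be a moment function and $b>0$. There are functions $a_n(x)\ge0$ such that
\begin{equation}\label{eq:series}
f(x+y)=\sum_{n=0}^\infty a_n(x)\left(1-\frac yb\right)^n,\qquad x\ge0,\quad 0\le y\le b.
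\end{equation}
On this domain, the sum $g_b$ of the first $m$ terms satisfies
\[
0\le f(x+y)-g_b(x,y)\le(1-y/b)^mf(x).
\]
\end{lemma}
\begin{proof}
For $0<t\le1$, the exponential series gives
\[
t^{x+y}=t^{x+b}e^{(b-y)|\log t|}=\sum_{n=0}^\infty\frac{t^{x+b}\,|b\log t|^n}{n!}\left(1-\frac yb\right)^n .
\]
The terms are nonnegative, so we may integrate them one by one against $\mu$, which gives~\eqref{eq:series}. At $y=0$ it reads $\sum_n a_n(x)=f(x)$. Hence the terms with $n\ge m$ add up to at most $(1-y/b)^mf(x)$.
\end{proof}

The function $g_b$ has rank at most $m$, and it is accurate whenever $y$ lies between a fixed fraction of $b$ and $b$. Thus $\mathcal{O}(\log N)$ values of $b$ serve all of $[1,N]$.

\begin{theorem}\label{thm:main}
Let $f$ be a moment function, $N>1$, $0<\beta<1$, and $0<\epsilon<f(0)$. Set
\[
p=\left\lceil\log_{1/\beta}N\right\rceil,\qquad m=\left\lceil\frac{\log(f(0)/\epsilon)}{\log(1/(1-\beta))}\right\rceil .
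\]
Then some function $h$ of rank at most $pm$ satisfies
\[
0\le f(x+y)-h(x,y)\le\epsilon,\qquad x\ge0,\quad 1\le y\le N.
\]
\end{theorem}
\begin{proof}
The $p$ intervals $[\beta b,b]$ with $b=N,\beta N,\ldots,\beta^{p-1}N$ cover $[1,N]$. Assign each $y\in[1,N]$ to one interval that contains it, and let $\chi_b$ be the indicator of the points assigned to $[\beta b,b]$. Then $h(x,y)=\sum_b g_b(x,y)\chi_b(y)$ has rank at most $pm$. By Lemma~\ref{lem:series}, its error lies between $0$ and $(1-\beta)^mf(0)\le\epsilon$.
\end{proof}

The theorem of Townsend, Webb, and Olver is a special case.

\begin{corollary}\label{cor:TWO}
Let $N>1$, $\frac12<\beta<1$, and $0<\epsilon<e$, and let $K$ be given by~\eqref{eq:K}. Then some function $h$ of rank at most $K$ satisfies $|\Lambda(\frac{x+y}{2})-h(x,y)|\le\epsilon$ on $[0,N]\times[1,N]$.
\end{corollary}
\begin{proof}
If $\epsilon\ge\sqrt\pi$, take $h=0$. Otherwise apply Theorem~\ref{thm:main} to~\eqref{eq:beta}. We have $pm\le K$ because $\sqrt\pi<e$ and $1/(1-\beta)>\beta/(1-\beta)>1$.
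\end{proof}

To approximate the matrix $H$ in~\eqref{eq:M}, keep its column $k=0$ and replace every other entry by $h(j,k)$. The result has rank at most $K+1$ and is entrywise within $\epsilon$ of $H$.

\section{A step count for the pivoted Cholesky algorithm}\label{sec:chol}
The transform in~\cite{TWO} computes its approximant by the pivoted Cholesky algorithm (see also~\cite{HPS}). Start from $H^{(0)}=H$. At step $r$, find the index $p_r$ of a largest diagonal entry of $H^{(r-1)}$. Stop if that entry is at most $\epsilon$, and otherwise set
\begin{equation}\label{eq:chol}
H^{(r)}=H^{(r-1)}-\underline{\ell}_r\,\underline{\ell}_r^T\big/H^{(r-1)}_{p_rp_r},
\end{equation}
where $\underline{\ell}_r$ is column $p_r$ of $H^{(r-1)}$.

The existence of a low rank approximant does not by itself say when this algorithm stops. Gilles~\cite[Thm.~2.2]{Gilles} bounds the remainder by a geometric mean of singular values. Together with~\cite{BT}, this gives $\mathcal{O}(\log N\log(\|H\|_2/\epsilon))$ steps, where $\|H\|_2$ grows like $\sqrt N$ for~\eqref{eq:M}. We remove the dependence on $\|H\|_2$ by counting the pivots in each interval of a geometric subdivision. The estimate is that of~\cite[Lemma~4.3]{GMR}, with the pivots in place of Chebyshev points. Local interpolation is also used to analyze pivoting in~\cite[App.~A]{Gilles}.

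\begin{theorem}\label{thm:chol}
Let $f$ be a moment function, $N\ge2$ an integer, $H=(f(j+k))_{0\le j,k\le N}$, and $0<\epsilon<f(0)$. In exact arithmetic, the algorithm stops after
\[
R\le1+\lceil\log_{3/2}N\rceil\,\lceil\log_4(f(0)/\epsilon)\rceil
\]
updates, and every entry of $H^{(R)}$ has modulus at most $\epsilon$.
\end{theorem}
\begin{proof}
By~\eqref{eq:moment}, $H$ is the Gram matrix of $1,t,\ldots,t^N$ in $L^2(\mu)$, and~\eqref{eq:chol} is a Gram--Schmidt step. So $H^{(r)}$ is the Gram matrix of the components of these monomials orthogonal to $V_r=\mathrm{span}(t^{p_1},\ldots,t^{p_r})$. In particular, $H^{(r)}_{kk}=\mathrm{dist}(t^k,V_r)^2$ and no pivot is repeated. The claim about the entries of $H^{(R)}$ follows from the Cauchy--Schwarz inequality.

Let $m=\lceil\log_4(f(0)/\epsilon)\rceil$ and $a>0$. Suppose that $m$ of the first $r$ pivots, say $k_1,\ldots,k_m$, lie in $[a,3a/2]$, and let $L_1,\ldots,L_m$ be their Lagrange polynomials. Take any index $k$ in this interval and any $0<t\le1$. The interpolation error formula for $s\mapsto t^s$ gives, for some $\xi\in[a,3a/2]$,
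\[
\Big|t^k-\sum_{i=1}^mL_i(k)\,t^{k_i}\Big|=\frac{t^\xi|\log t|^m}{m!}\prod_{i=1}^m|k-k_i|\le2^{-m}\,t^a\,\frac{|a\log t|^m}{m!}\le2^{-m},
\]
since $|a\log t|^m/m!$ is one term of the exponential series for $t^{-a}$. Hence $H^{(r)}_{kk}\le4^{-m}f(0)\le\epsilon$, and $k$ cannot be the next pivot. It follows that $[a,3a/2]$ never contains more than $m$ pivots. The indices $1,\ldots,N$ are covered by $\lceil\log_{3/2}N\rceil$ such intervals, and the index $0$ contributes at most one more pivot.
\end{proof}

We can now count the cost of the transform for $N\ge2$ and $0<\epsilon\le\frac12$. The entries of $T$ and $H$ take $\mathcal{O}(N)$ operations, using $\Lambda(0)=\sqrt\pi$, $\Lambda(\frac12)=2/\sqrt\pi$, and $(z+1)\Lambda(z+1)=(z+\frac12)\Lambda(z)$. Step $r$ needs only the diagonal and one column of $H^{(r-1)}$, which cost $\mathcal{O}(rN)$ operations. By~\eqref{eq:rankone}, applying $D(T\circ(H-H^{(R)}))$ costs $\mathcal{O}(RN\log N)$ operations. The total is
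\[
\mathcal{O}(R^2N+RN\log N)=\mathcal{O}\big(N(\log N)^2(\log(1/\epsilon))^2\big),
\]
as stated in~\cite{TWO}. The entries of $DT$ lie in $[0,2/\sqrt\pi]$, so in exact arithmetic each Chebyshev coefficient is obtained to within $(2/\sqrt\pi)\,\epsilon\,\|\underline{c}^{leg}\|_1$.

\section{Other Hankel matrices}\label{sec:other}
The only property of $\Lambda$ behind our rank bounds is~\eqref{eq:beta}. We now turn to the other conversions, and then to arbitrary real positive semidefinite Hankel matrices.

\subsection{Chebyshev-to-Legendre, ultraspherical, and Jacobi conversions}
For $c>0$ and $0<a<d$, the beta integral gives
\begin{equation}\label{eq:ratio}
f(s)=\frac{\Gamma(cs+a)}{\Gamma(cs+d)}=\frac1{\Gamma(d-a)}\int_0^1(u^c)^s\,u^{a-1}(1-u)^{d-a-1}\,\mathrm{d}u .
\end{equation}
The substitution $t=u^c$ shows that $f$ is a moment function. Up to positive constant factors, the Hankel parts for these conversions in~\cite[Sec.~5]{TWO} are the matrices $(f(j+k))$ with the parameters in Table~\ref{tab:conv}. Theorems~\ref{thm:main} and~\ref{thm:chol} therefore apply to them as they stand, and the parameters enter the bounds only through $f(0)$. The remaining ultraspherical and Jacobi parameters are handled in~\cite{TWO} by combining these cases with banded matrices.

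\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
Conversion & $c$ & $a$ & $d$\\ \hline
Chebyshev to Legendre$^*$ & $1/2$ & $1$ & $5/2$\\
Ultraspherical $\lambda_1$ to $\lambda_2$ & $1/2$ & $\lambda_1$ & $\lambda_2+1$\\
Jacobi $(\alpha,\delta)$ to $(\gamma,\delta)$, $\alpha+\delta>-1$ & $1$ & $\alpha+\delta+1$ & $\gamma+\delta+2$\\
Jacobi$^*$ $(\alpha,\delta)$ to $(\gamma,\delta)$, $\alpha+\delta\le-1$ & $1$ & $\alpha+\delta+3$ & $\gamma+\delta+4$\\ \hline
\end{tabular}
\caption{Parameters in~\eqref{eq:ratio}, for $\lambda_1,\lambda_2>0$ with $0<|\lambda_1-\lambda_2|<1$, and $\alpha,\gamma,\delta>-1$ with $0<|\alpha-\gamma|<1$. In the starred cases the first row and column are removed, as in~\cite{TWO}, and the rest are indexed from zero.}
\label{tab:conv}
\end{table}

\subsection{Positive semidefinite Hankel matrices in the 2-norm}
In Lemma~\ref{lem:series} we compared the tail of the series at $y$ with the whole series at $0$. Comparing it with the whole series near $y/2$ gives an error relative to $\|H\|_2$.

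\begin{lemma}\label{lem:norm}
Let $f$ be a moment function, $N,m\ge1$ integers, and $H=(f(j+k))_{0\le j,k\le N}$. Then some matrix $\tilde H$ of rank at most $1+m\lceil\log_2(N+1)\rceil$ satisfies $\|H-\tilde H\|_2\le\sqrt2\,(2/3)^m\|H\|_2$.
\end{lemma}
\begin{proof}
Set $\tilde H_{j0}=H_{j0}$. For $1\le k\le N$ set $\tilde H_{jk}=g_b(j,k)$, where $b$ is the power of two with $b/2\le k<b$. Only $\lceil\log_2(N+1)\rceil$ values of $b$ occur, which gives the rank bound. Since $b\le2k$, we have $1-k/b\le\frac23(1-\lfloor k/2\rfloor/b)$. Comparing~\eqref{eq:series} at $y=k$ and $y=\lfloor k/2\rfloor$ term by term yields
\[
0\le H_{jk}-\tilde H_{jk}\le(2/3)^mH_{j,\lfloor k/2\rfloor}=(2/3)^m(HS)_{jk}.
\]
Here $S$ is a zero-one matrix with a single one in each column and at most two in each row, so $\|S\|_2\le\sqrt2$. The result follows because the $2$-norm is monotone on entrywise nonnegative matrices.
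\end{proof}

For the general case we quote the Fiedler factorization (see~\cite[Sec.~5.2]{BT} or~\cite[Lemma~2.4]{KMS}). It states that every real positive definite Hankel matrix of order $N+1$ is a finite sum
\begin{equation}\label{eq:fiedler}
H=\sum_iw_i\,\underline{v}(t_i)\,\underline{v}(t_i)^T,\qquad\underline{v}(t)=(1,t,\ldots,t^N)^T,\quad w_i>0,\quad t_i\in\mathbb{R}.
\end{equation}
This leads to the rank bound of Beckermann and Townsend~\cite{BT}, with larger constants but without Zolotarev numbers.

\begin{theorem}\label{thm:psd}
Let $H$ be a real positive semidefinite Hankel matrix of order $N+1\ge2$, and let $0<\epsilon<1$. Then $H$ is within $\epsilon\|H\|_2$, in the $2$-norm, of a matrix of rank at most
\[
Q=4+4\lceil\log_2(N+1)\rceil\,\lceil\log_{3/2}(4\sqrt2/\epsilon)\rceil .
\]
\end{theorem}
\begin{proof}
The claim is trivial if $Q>N$. Otherwise it is the inequality $\sigma_{Q+1}(H)\le\epsilon\,\sigma_1(H)$ between singular values, which is preserved under limits. After adding a small multiple of the Hilbert matrix and slightly moving any zero node, we may therefore assume~\eqref{eq:fiedler} with all $t_i\ne0$.

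Split the sum as $H_1+H_2+H_3+H_4$, according to whether $t_i$ lies in $(0,1]$, $[-1,0)$, $(1,\infty)$, or $(-\infty,-1)$. All four parts are positive semidefinite, so each has norm at most $\|H\|_2$. Negating the odd-indexed entries of $\underline{v}(t)$ gives $\underline{v}(-t)$, and reversing its entries gives $t^N\underline{v}(1/t)$. Hence each part is orthogonally similar to a sum of the form~\eqref{eq:fiedler} with all nodes in $(0,1]$, which is the Hankel matrix of a moment function. Apply Lemma~\ref{lem:norm} to each with $m=\lceil\log_{3/2}(4\sqrt2/\epsilon)\rceil$, undo the similarities, and add the four approximants.
\end{proof}

\section*{Conclusion}
The Hankel part of the Legendre-to-Chebyshev matrix has low numerical rank because its kernel is, at every scale, a power series with nonnegative coefficients of bounded sum. This proves the theorem of Townsend, Webb, and Olver with its explicit constants, and the same argument covers every moment function. In exact arithmetic, pivoted Cholesky reaches the same order of rank, which confirms the $\mathcal{O}(N(\log N)^2)$ cost of their Legendre-to-Chebyshev transform at a fixed tolerance.

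\end{document}
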